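# Calibration can do harm when the treatment does nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear calibration is used in randomized experiments to make nonlinear regression adjustment asymptotically normal and no less efficient than the difference in means, even when the working model is wrong. We show that these guarantees fail under the hypothesis of no treatment effect. There the two fitted models differ only by sampling noise, and calibration adjusts for that noise. We derive the limit law under the null and under local alternatives. For every smooth nonlinear link and $k\ge 2$ covariates, the worst-case variance is of order $k$ times that of the difference in means. The null law of the squared Wald statistic can be arbitrarily close to $\chi^2_{k-1}$, so with ten covariates a nominal 5% test can have size 92%. The unbiased leave-one-out version has infinite limiting variance already for a misspecified logistic regression on one covariate. No procedure that agrees with calibration in all nonsingular cases is valid under the usual assumptions. We then show that bounding the calibration coefficients restores normality, valid inference and non-inferiority with no rank condition. For parametric fits, bounds of order $o(N^{1/2})$ suffice, and this order is sharp.

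## 1 Introduction

Lin (2013) showed that least squares adjustment within each arm of a completely randomized experiment cannot increase asymptotic variance. Guo and Basse (2023) extended his consistency and normality results to nonlinear models, but the efficiency guarantee does not carry over under misspecification; see also Negi and Wooldridge (2021). Cohen and Fogarty (2024) proposed a remedy: fit any model in each arm, then compute Lin's estimator with the two predictions as covariates. Their Theorem 1 states that the result is asymptotically Gaussian and no less efficient than the difference in means. The idea underlies the joint calibration of Bannick et al. (2025), implemented in the RobinCar package, and the recalibrated randomization tests of Wang and Chan (2026).

The argument needs the two limiting predictions to be non-collinear. Bannick et al. (2025) assume this. Cohen and Fogarty (2024) impose it in their appendix as a convenience, and treat the collinear case by stipulating that the sample and population design matrices eventually have the same rank. But suppose that the treatment has no effect and the same model is fitted in both arms. The limiting predictions are then identical and the fitted ones are not, so neither condition holds. The existing theory therefore omits the populations at which type I error and local power are evaluated.

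Failures of rank conditions are familiar elsewhere. They produce nonstandard limits for Wald statistics (Andrews, 1987; Drton and Xiao, 2016) and for weak instruments (Staiger and Stock, 1997). In experiments, Abadie et al. (2018) describe the bias from stratifying on in-sample predictions. Fava (2026) and He and Yan (2026) study nonregular cross-fitted statistics. We know of no earlier analysis of calibrated treatment effect estimators at a singular limit.

We give such an analysis. Theorem 1 finds the limit law. Theorem 2 shows that linear regression is the only generalized linear model for which calibration is safe, and determines the worst-case size up to three degrees of freedom. Theorem 3 shows that leaving one out can make matters worse, and Theorem 4 shows that the defect is shared by every asymptotically equivalent procedure. Theorems 5 and 6 give an estimator that has the intended guarantees at every rank.

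## 2 Notation and review

### 2.1 Completely randomized experiments

Unit $i=1,\dots,N$ has fixed potential outcomes $y_i(0),y_i(1)$ and covariates $x_i$. A uniformly random set of $n_1$ units is treated, $Z_i$ indicates treatment, and $n_0=N-n_1$. Put $p=n_1/N$ and $q=1-p$. We assume that $p$ has a limit in $(0,1)$, and use the same letters for the limits. The estimand is $\bar\tau=N^{-1}\sum_i\{y_i(1)-y_i(0)\}$. The *sharp null* states that $y_i(0)=y_i(1)=y_i$ for all $i$.

For an array $f=(f_i)$, let $P_Nf$ be its mean and $P_{N,z}f$ its mean in arm $z$. Define $\mathrm{var}_N$, $\mathrm{sd}_N$ and $\mathrm{var}_{N,z}$ accordingly, and let $\|f\|_N^2=P_N|f|^2$. Write
$$a_N=(Npq)^{1/2},\qquad \mathbb G_Nf=a_N(P_{N,1}f-P_{N,0}f),\qquad y_i^*=q\,y_i(1)+p\,y_i(0).$$
For deterministic $f$ we have $E(\mathbb G_Nf)^2=N\,\mathrm{var}_N(f)/(N-1)$. We use the finite-population central limit theorem (Hájek, 1960; Li and Ding, 2017) in this form: if deterministic vector arrays satisfy $\max_i|f_i|=o(N^{1/2})$ and their covariance matrices tend to $V$, then $\mathbb G_Nf\rightsquigarrow\mathcal N(0,V)$.

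Any predictions $f_0,f_1$, random or not, define an estimator
$$\hat\tau(f_0,f_1)=P_N(f_1-f_0)+P_{N,1}\{y(1)-f_1\}-P_{N,0}\{y(0)-f_0\}.$$
Since $P_N=pP_{N,1}+qP_{N,0}$,
$$a_N\{\hat\tau(f_0,f_1)-\bar\tau\}=\mathbb G_N(y^*-qf_1-pf_0).\tag{1}$$
The difference in means is $\hat\tau_{unadj}=\hat\tau(0,0)$.

### 2.2 The calibrated estimator

Let $\hat\mu_0,\hat\mu_1$ be fitted predictions, and put $\hat\tau_{gOB}=\hat\tau(\hat\mu_0,\hat\mu_1)$. This is the generalized Oaxaca–Blinder estimator whenever the residuals average to zero in each arm.

The calibrated estimator $\hat\tau_{cal}$ takes $f_z$ to be the least squares fit of the outcome on $(1,\hat\mu_0,\hat\mu_1)$ in arm $z$. Its variance estimator is $\hat V_{cal}=\sum_z(n_z-1)^{-1}P_{N,z}\{y(z)-f_z\}^2$. The leave-one-out version $\hat\tau_{loo}$, proposed to remove finite-sample bias, computes $f_z(x_i)$ by repeating both stages without unit $i$.

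Cohen and Fogarty (2024) state their main theorem under the following conditions, which are their Assumptions 1, 2, 4 and 5.

**Assumption 1 (Stability and vanishing error process).** There are deterministic $\dot\mu_0,\dot\mu_1$, depending on $N$, with $\|\hat\mu_z-\dot\mu_z\|_N=o_p(1)$ and $\mathbb G_N(\hat\mu_z-\dot\mu_z)=o_p(1)$.

**Assumption 2 (Moments).** The arrays $y(0),y(1),\dot\mu_0,\dot\mu_1$ have convergent means and covariances and bounded fourth moments.

When the limiting covariance matrix of $(\dot\mu_0,\dot\mu_1)$ is nonsingular, their conclusion is correct. In that case $a_N(\hat\tau_{cal}-\bar\tau)$ is asymptotically Gaussian with the *nominal variance*
$$\sigma^2_{cal,N}=\min_{b\in\mathbb R^2}\mathrm{var}_N(y^*-b_0\dot\mu_0-b_1\dot\mu_1)\le\mathrm{var}_N(y^*).$$

Our main examples are ordinary generalized linear models. Let $x_i\in\mathbb R^{k+1}$ consist of a one and $k$ covariates. Let $m$ be infinitely differentiable on $\mathbb R$ with $m'>0$. Take $\hat\mu_z=m(\hat\theta_z^{\mathsf T}x)$, where $\hat\theta_z$ solves
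$$P_{N,z}\,x\{y(z)-m(\theta^{\mathsf T}x)\}=0.\tag{2}$$
Logistic and Poisson regression are of this form. Estimators may be defined arbitrarily when (2) has no solution.

**Assumption 3 (Regular working model).** The points $(x_i,y_i(0),y_i(1))$ lie in a fixed compact set, and their empirical law converges weakly to a law $P$. The matrix $Pxx^{\mathsf T}$ is nonsingular, and (2) has a solution $\theta_z$ when $P_{N,z}$ is replaced by $P$.

Let $\dot\theta_z$ solve (2) with $P_N$ in place of $P_{N,z}$. By Lemma A.1, Assumption 3 implies Assumptions 1 and 2 with $\dot\mu_z=m(\dot\theta_z^{\mathsf T}x)$.

## 3 Calibration near the null hypothesis

Suppose that $\theta_0=\theta_1=\theta$. Define
$$\mu=m(\theta^{\mathsf T}x),\quad w=m'(\theta^{\mathsf T}x),\quad r=y^*-\mu,\quad J=P(wxx^{\mathsf T}),\quad s=J^{-1}xr.$$
Inner products and unsubscripted norms are those of $L^2(P)$. Let $e$ be the residual of $y^*$ after projection on $(1,\mu)$. Let $v$ be the corresponding residual of the model gradient $wx$, taken coordinatewise. Put $\Sigma=P(vv^{\mathsf T})$ and $c=P(ve)$. For $d^{\mathsf T}\Sigma d>0$, the projection of $e$ on the single function $d^{\mathsf T}v$ is
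$$F(d)=\varphi(d)\,d^{\mathsf T}v,\qquad \varphi(d)=\frac{c^{\mathsf T}d}{d^{\mathsf T}\Sigma d}.$$
Finally, let $G$ be the centered Gaussian process with $\mathrm{cov}\{G(f),G(g)\}=\mathrm{cov}_P(f,g)$.

**Assumption 4 (Null or local alternative).** We have $a_N(\dot\theta_1-\dot\theta_0)\to\delta\in\mathbb R^{k+1}$, and $\mu$ is not $P$-almost surely constant. The Gaussian vector $\Delta=\delta+G(s)$ satisfies $\Delta^{\mathsf T}\Sigma\Delta>0$ almost surely.

Under the sharp null, $\delta=0$. The last condition holds whenever $\Sigma\neq0$ and $s$ has a nonsingular covariance matrix.

**Theorem 1.** *Under Assumptions 3 and 4,*
$$a_N(\hat\tau_{cal}-\bar\tau)\rightsquigarrow T=G(e)-\frac{(c^{\mathsf T}\Delta)\,\Delta^{\mathsf T}G(v)}{\Delta^{\mathsf T}\Sigma\Delta},$$
$$a_N(\hat\tau_{loo}-\bar\tau)\rightsquigarrow T+B(\Delta),\qquad B(d)=\sum_j\langle s_j,\partial F(d)/\partial d_j\rangle .$$
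*If also $y(0)=y(1)$ under $P$ and $e\ne F(\Delta)$ almost surely, then*
$$(\hat\tau_{cal}-\bar\tau)/\hat V_{cal}^{1/2}\rightsquigarrow W=T/\|e-F(\Delta)\|.$$

Least squares ignores the scale of a regressor. The difference $\hat\mu_1-\hat\mu_0$ is of order $N^{-1/2}$, yet it acts as a full covariate pointing in the random direction $\Delta^{\mathsf T}v$. That direction was produced by the same chance imbalance that the adjustment is meant to remove. The next theorem measures the consequences.

**Theorem 2.** *Suppose that $m$ is not affine and $k\ge2$. Take suprema over all sequences of populations that satisfy the sharp null and the hypotheses of Theorem 1. For every $z>0$,*
$$\mathrm{pr}(\chi^2_{k-1}>z^2)\ \le\ \sup\,\mathrm{pr}(|W|>z)\ \le\ \mathrm{pr}(\chi^2_{k+2}>z^2).$$
*For a constant $c_m>0$ depending only on $m$,*
$$c_mk\ \le\ \sup\frac{\mathrm{var}(T)}{\mathrm{var}_P(y)}\ \le\ k+2 .$$
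*For logistic and Poisson regression, the lower bounds hold even if outcomes are required to be binary.*

The denominator $\mathrm{var}_P(y)$ is the limiting variance of $a_N\hat\tau_{unadj}$. Every population in the theorem satisfies Assumptions 1 and 2. Theorem 1 of Cohen and Fogarty (2024) is therefore false without its rank condition, and the harm has no bound independent of $k$. When $m$ is affine, $\hat\tau_{cal}$ equals Lin's estimator, as they show. So within this class of models, calibration keeps its guarantee in all dimensions only for linear regression, where it changes nothing.

## 4 Further insight into the failure

The size of the distortion is governed by $\rho$, the multiple correlation between $e$ and $v$. We have $\|F(\Delta)\|\le\rho\|e\|$, so $|T-G(e)|$ is at most $\rho\|e\|$ times a $\chi_{k+1}$ variable. A correct model has $\rho=0$, and mild misspecification gives mild distortion. If $\Sigma$ has rank one, then $F(\Delta)$ is deterministic and $T$ is Gaussian. This covers Poisson regression on one covariate.

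For Poisson regression on several covariates, the failure extends beyond the null. Suppose $y_i(1)=\lambda y_i(0)$ for some $\lambda>0$. Then $\hat\mu_1$ is merely rescaled and the span of the regressors is unchanged. The limits for $\hat\tau_{cal}$ and $\hat\tau_{unadj}$ are both multiplied by $q\lambda+p$. The variance ratios of Theorem 2 thus occur at every constant rate ratio.

One might hope that leaving one out removes the problem. The term $B(\Delta)$ is the divergence correction in the identity of Stein (1981). It is of order $1/|\Delta|$, which is not square integrable in two dimensions.

**Theorem 3.** *Consider logistic regression on one covariate, with binary outcomes, under the sharp null and Assumption 3. Suppose that the covariate has at least four support points under $P$ and that its limiting coefficient is nonzero.*

*If $c=0$, then $a_N\hat\tau_{loo}\rightsquigarrow G(e)$. If $c\ne0$, then the limit has infinite variance, and $E(\hat\tau_{loo}^2)/E(\hat\tau^2_{unadj})\to\infty$.*

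*With exactly four support points, $c\neq0$ if and only if the model is misspecified. Also $c\ne0$ when the covariate $t$ is uniform on $[-8,8]$ and $\mathrm{pr}(y=1\mid t)=0.4/(1+e^{2t-3})$.*

The last example is the logistic simulation of Cohen and Fogarty (2024) with the treated outcomes set equal to the control outcomes.

Nor does it help to replace least squares by an asymptotically equivalent method, such as weighting by a propensity score fitted to the two predictions.

**Theorem 4.** *Let $\tilde\tau$ be any sequence of statistics computed from the observed data and the two arrays of predictions. Suppose that $a_N(\tilde\tau-\hat\tau_{cal})=o_p(1)$ whenever Assumptions 1 and 2 hold and $(\dot\mu_0,\dot\mu_1)$ has a nonsingular limiting covariance matrix. Then there are populations satisfying the sharp null, and predictions satisfying Assumptions 1 and 2, for which $a_N|\tilde\tau|\to\infty$ in probability.*

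A repair must therefore either depart from calibration in some nonsingular cases or use information beyond Assumptions 1 and 2. The next section offers both options.

## 5 Bounded calibration and non-inferiority at every rank

Let $\hat\Phi_i\in\mathbb R^\ell$ be estimated features, with $\ell$ fixed; the basic choice is $\hat\Phi=(\hat\mu_0,\hat\mu_1)^{\mathsf T}$. Given $K_N>0$, let $\hat b$ minimize
$$\hat L(b)=q\,\mathrm{var}_{N,1}\{y(1)-b^{\mathsf T}\hat\Phi\}+p\,\mathrm{var}_{N,0}\{y(0)-b^{\mathsf T}\hat\Phi\}\quad\text{over }|b|\le K_N .$$
Define
$$\hat\tau_{bd}=\hat\tau(\hat b^{\mathsf T}\hat\Phi,\hat b^{\mathsf T}\hat\Phi),\qquad \hat V_{bd}=\hat L(\hat b)/a_N^2 .$$

The ingredients are known. Minimizing estimated variance is due to Rubin and van der Laan (2008), and the weights are Lin's (2013) "tyranny of the minority". Breiman (1996) constrained the coefficients of collinear predictors in stacking, and Lütkepohl and Burda (1997) regularized singular Wald statistics. What we add is the following guarantee.

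**Theorem 5.** *Suppose that the outcomes have bounded fourth moments. Suppose that for some deterministic $\dot\Phi$,*
$$K_N\{\|\hat\Phi-\dot\Phi\|_N+|\mathbb G_N(\hat\Phi-\dot\Phi)|\}=o_p(1),\qquad K_N\max_i|\dot\Phi_i|=o(N^{1/2}).$$
*Let $\dot b$ attain $\sigma_N^2=\min_{|b|\le K_N}\mathrm{var}_N(y^*-b^{\mathsf T}\dot\Phi)$. Then*
$$a_N(\hat\tau_{bd}-\bar\tau)=\mathbb G_N(y^*-\dot b^{\mathsf T}\dot\Phi)+o_p(1),$$
$$a_N^2\hat V_{bd}=\sigma_N^2+pq\,\mathrm{var}_N\{y(1)-y(0)\}+o_p(1).$$
*Along any subsequence on which $\sigma_N\to\sigma$, the limit law is $\mathcal N(0,\sigma^2)$.*

No rank condition is imposed, and the populations need not converge. Wald intervals are asymptotically valid whenever $\sigma_N$ stays away from zero.

**Corollary 1.** *Take $\hat\Phi=(\hat\mu_0,\hat\mu_1)^{\mathsf T}$ and a constant $K_N=K\ge1$. Under Assumptions 1 and 2 alone, $\hat\tau_{bd}$ is asymptotically Gaussian and no less efficient than both $\hat\tau_{unadj}$ and $\hat\tau_{gOB}$.*

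For parametric fits the bound may grow, and then no efficiency is lost in nonsingular cases.

**Theorem 6.** *Suppose Assumption 3 holds and $\hat\Phi=(\hat\mu_0,\hat\mu_1)^{\mathsf T}$.*

*(a) If $K_N=o(N^{1/2})$, Theorem 5 applies. If also $K_N\to\infty$ and the limiting covariance matrix of the predictions is nonsingular, then $a_N(\hat\tau_{bd}-\hat\tau_{cal})=o_p(1)$.*

*(b) If $\limsup K_NN^{-1/2}>0$, there is a logistic example under the sharp null in which the nominal 5% test rejects with probability above $0.6$ for infinitely many $N$.*

*(c) Append $m'(\hat\theta_0^{\mathsf T}x)x$ to $\hat\Phi$, and let $K_N\to\infty$ with $K_N=o(N^{1/2})$. Theorem 5 still applies, and $\sigma_N^2\le\sigma^2_{cal,N}+o(1)$ in the nonsingular case. The same inequality holds if $\theta_0=\theta_1$, $\mu$ is nonconstant and $\Sigma$ is nonsingular, whatever the rate at which $\dot\theta_1-\dot\theta_0\to0$.*

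Part (c) delivers the nominal variance throughout the transition from the null to fixed alternatives. The choice $K_N=N^{1/4}$ meets the conditions of (a) and (c).

## 6 Illustrating the harm from calibration

Table 1 evaluates the bounds of Theorem 2.

**Table 1.** Worst-case limiting size of the nominal 5% calibrated Wald test.

| Covariates $k$ | At least | At most |
|---|---|---|
| 3 | 0.15 | 0.57 |
| 5 | 0.43 | 0.80 |
| 10 | 0.92 | 0.99 |

The lower bounds are approached by populations with rare strata, but serious harm does not require them. Take three strata with proportions $(45,18,5)/68$, covariate values $(-\log9,0,\log 9)$, and outcomes $(0,1,0)$ under either treatment. Add $k-1$ irrelevant covariates that are independent random signs in the first stratum and zero elsewhere.

The population logistic fit is $\mu=(0.1,0.5,0.9)$, and $e=r$ has $\|e\|^2=9/68$. The uncalibrated estimator has 0.68 times the variance of the difference in means. The nominal variance of the calibrated estimator is the same.

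Lemma A.2 applies with $A=8\mu/(17\|e\|)$ and gives
$$T=\|e\|\frac{\chi^2(\zeta_0+\zeta_1)}{\zeta_1^2+\chi^2},\qquad W=\frac{\chi(\zeta_0+\zeta_1)}{(\zeta_1^2+\chi^2)^{1/2}}.\tag{3}$$
Here $\chi^2\sim\chi^2_{k-1}$ is independent of the centered Gaussian pair $(\zeta_0,\zeta_1)$, which has standard deviations $1$ and $56/17$ and covariance $264/85$. Hence $\mathrm{var}(\zeta_0+\zeta_1)\approx18.06$.

As $k$ grows, the variance of the calibrated estimator tends to about 12.3 times that of the difference in means. The size of the 5% test tends to about 0.64. Bounded calibration with $\hat\Phi=(\hat\mu_0,\hat\mu_1)^{\mathsf T}$ has variance ratio 0.68 and limiting size 0.05 for every $k$.

## 7 Discussion

Calibration is sound when the two limiting predictions are not collinear, but it needs regularization near the null. The negative results also hold under independent sampling of units, by conditioning on the sample. A randomization test that refits both stages remains exact under the sharp null, although it does not repair the point estimate.

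Some questions remain. The bounds on size in Theorem 2 differ by three degrees of freedom. Its extremal populations are strongly misspecified, and we have not studied how large $\rho$ is in real trials. We have also not analyzed cross-fitting with a fixed number of folds, or covariate-adaptive designs.

# Appendix

## A Technical Results

**Lemma A.1.** *Under Assumption 3, let $J_z=P\{m'(\theta_z^{\mathsf T}x)xx^{\mathsf T}\}$ and $s(z)=J_z^{-1}x\{y(z)-m(\theta_z^{\mathsf T}x)\}$. Write $\eta=(\theta_0,\theta_1)$, and define $\dot\eta$ and $\hat\eta$ likewise.*

*(i) We have $\dot\theta_z\to\theta_z$ and $\hat\theta_z-\dot\theta_z=(P_{N,z}-P_N)s(z)+o_p(N^{-1/2})$.*

*(ii) Deleting unit $i$ from arm $z$ changes $\hat\theta_z$ by $-n_z^{-1}\{s_i(z)+o_p(1)\}$, uniformly in $i$.*

*(iii) For any smooth $f(\eta,x)$, the difference $f(\hat\eta,\cdot)-f(\dot\eta,\cdot)$ is $O_p(N^{-1/2})$ uniformly, and so is its image under $\mathbb G_N$. Moreover $\mathbb G_N\{f(\hat\eta,\cdot)-f(\eta,\cdot)\}=o_p(1)$.*

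*Proof.* Each estimating function is the gradient of a concave function. On compact sets its Hessian converges uniformly to the Hessian under $P$. This follows from weak convergence, Chebyshev's inequality for the arm means, and equicontinuity. The limiting Hessian at $\theta_z$ is $-J_z$, which is negative definite. So if the gradient is $g=o_p(1)$ at a point tending to $\theta_z$, a unique root exists with probability tending to one, at displacement $\{J_z^{-1}+o_p(1)\}g$.

Apply this three times. The population gradient at $\theta_z$ is $o(1)$. The arm gradient at $\dot\theta_z$ is $(P_{N,z}-P_N)x\{y(z)-m(\dot\theta_z^{\mathsf T}x)\}$, and replacing $\dot\theta_z$ by $\theta_z$ here costs $o_p(N^{-1/2})$. The deleted gradient at $\hat\theta_z$ is $-(n_z-1)^{-1}x_i\{y_i(z)-m(\hat\theta_z^{\mathsf T}x_i)\}$. This proves (i) and (ii).

For (iii), expand about $\dot\eta$. The linear term contributes $(\hat\eta-\dot\eta)^{\mathsf T}\mathbb G_N\nabla f(\dot\eta,\cdot)=O_p(N^{-1/2})$. The remainder is uniformly $O_p(N^{-1})$, so it also contributes $O_p(N^{-1/2})$. Finally, $f(\dot\eta,\cdot)-f(\eta,\cdot)$ is deterministic with vanishing variance. ∎

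Our counterexamples are *three-stratum populations*. Stratum $j=1,2,3$ has mass $\pi_j>0$, covariate value $t_j$, and outcome $y_j$ under both treatments. The $t_j$ are distinct. The other $k-1$ covariates are independent fair signs in stratum 1 and zero elsewhere. We require $r_j=y_j-m(t_j)$ to satisfy
$$(\pi_1r_1,\pi_2r_2,\pi_3r_3)=\kappa\,(t_3-t_2,\ t_1-t_3,\ t_2-t_1)\quad\text{for some }\kappa\ne0.\tag{4}$$
Then $P(xr)=0$, so $\theta=(0,1,0,\dots,0)^{\mathsf T}$ and $\mu=m(t)$. Any finite populations supported on the atoms of $P$, with frequencies tending to $P$, satisfy Assumption 3 and the sharp null.

**Lemma A.2.** *In a three-stratum population with $k\ge2$, we have $e\ne0$. Put $\bar e=e/\|e\|$, and let $A$ be the affine function of $t$ minimizing $P\{w(\bar e-A)^2\}$. Then Theorem 1 applies, and (3) holds with*
$$\zeta_0=G(\bar e),\qquad \zeta_1=-G(rA)/r_1$$
*and an independent $\chi^2\sim\chi^2_{k-1}$. Moreover, with $u=w(t-t_1)$, $u'=\mu-m(t_1)$ and angles taken in $L^2(P)$,*
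$$\mathrm{sd}(\zeta_1)\ge\frac{\min(|r_2|,|r_3|)}{|r_1|}\,\pi_1^{1/2}\sin\angle(u,u'),\qquad \frac{\|e\|^2}{\mathrm{var}_P(y)}\ge\pi_1\sin^2\angle(y-y_1,u').\tag{5}$$

*Proof.* If $e=0$, then $r$ is a multiple of $\mu-P\mu$. Since $P(rt)=0$ and $\mathrm{cov}_P(\mu,t)>0$, this forces $r=0$, contrary to (4). So $e\neq0$, and $\bar e$ spans the one-dimensional space of functions of the stratum orthogonal to $(1,\mu)$.

Let $\phi_1,\dots,\phi_{k-1}$ be the sign covariates divided by $\pi_1^{1/2}$. They are orthonormal, and orthogonal to all functions of the stratum. Hence $J$ is block diagonal.

For the $j$th sign covariate, the coordinate of $v$ is $m'(t_1)\pi_1^{1/2}\phi_j$ and the coordinate of $s$ is $r_1\phi_j/\{m'(t_1)\pi_1^{1/2}\}$. It therefore contributes $r_1G(\phi_j)\phi_j$ to $\Delta^{\mathsf T}v$. The block $x_0=(1,t)^{\mathsf T}$ contributes $\bar e$ times
$$P(w\bar e\,x_0^{\mathsf T})\{P(wx_0x_0^{\mathsf T})\}^{-1}G(x_0r)=G(rA).$$
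Thus $\Delta^{\mathsf T}v=r_1\{-\zeta_1\bar e+\sum_jG(\phi_j)\phi_j\}$. With $\chi^2=\sum_jG(\phi_j)^2$,
$$c^{\mathsf T}\Delta=-r_1\zeta_1\|e\|,\qquad \Delta^{\mathsf T}G(v)=r_1(\chi^2-\zeta_0\zeta_1),\qquad \Delta^{\mathsf T}\Sigma\Delta=r_1^2(\zeta_1^2+\chi^2).\tag{6}$$
Consequently $\|e-F(\Delta)\|^2=\|e\|^2\chi^2/(\zeta_1^2+\chi^2)>0$ almost surely. Substitution in Theorem 1 gives (3).

For (5), let $\mathcal E$ be the plane of functions of the stratum that vanish on stratum 1. It contains $u$, $u'$ and $y-y_1$. A subscript $\mathcal E$ denotes projection on it.

Since $P\bar e=0$, Cauchy–Schwarz gives $\|\bar e-\bar e_{\mathcal E}\|^2\le(1-\pi_1)\|\bar e_{\mathcal E}\|^2/\pi_1$, so $\|\bar e_{\mathcal E}\|^2\ge\pi_1$. Since $\bar e_{\mathcal E}\perp u'$, every nonzero $f\in\mathcal E$ satisfies
$$|\langle\bar e,f\rangle|\ge\pi_1^{1/2}\|f\|\sin\angle(f,u').$$

Take $f=y-y_1$. Then $\langle\bar e,f\rangle=\|e\|$ and $\|f\|^2\ge\mathrm{var}_P(y)$, which gives the second bound.

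The normal equations for $A$ give $\langle A,u\rangle=\langle\bar e,u\rangle$. Hence $\|A_{\mathcal E}\|\ge\pi_1^{1/2}\sin\angle(u,u')$. As $P(rA)=0$, we have $\mathrm{sd}\{G(rA)\}=\|rA\|\ge\min(|r_2|,|r_3|)\|A_{\mathcal E}\|$. This gives the first bound. ∎

## B Main Proofs

### Proof of Theorem 1

*Change of basis.* For $\vartheta=(\vartheta_0,\vartheta_1)$ define
$$D(\vartheta,x)=x\int_0^1m'\big[\{(1-\lambda)\vartheta_0+\lambda\vartheta_1\}^{\mathsf T}x\big]\,d\lambda,\qquad U(\vartheta,d,x)=\big(1,\ m(\vartheta_0^{\mathsf T}x),\ d^{\mathsf T}D(\vartheta,x)\big)^{\mathsf T}.$$
Let $\Delta_N=a_N(\hat\theta_1-\hat\theta_0)$. Then $a_N(\hat\mu_1-\hat\mu_0)=\Delta_N^{\mathsf T}D(\hat\eta,\cdot)$. So $(1,\hat\mu_0,\hat\mu_1)$ has the same span as $\hat U=U(\hat\eta,\Delta_N,\cdot)$.

Lemma A.1(i) gives $\Delta_N=\delta+\mathbb G_Ns+o_p(1)$. By Lemma A.1(iii) and the central limit theorem,
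$$\big(\Delta_N,\ \mathbb G_Ny^*,\ \mathbb G_N\hat\mu_0,\ \mathbb G_ND(\hat\eta,\cdot)\big)\rightsquigarrow\big(\Delta,\ G(y^*),\ G(\mu),\ G(wx)\big).\tag{7}$$
Up to an event of arbitrarily small probability, we may therefore assume that $\Delta_N$ lies in a compact subset $\mathcal K$ of $\{d:d^{\mathsf T}\Sigma d>0\}$.

*The calibrated estimator.* For $d\in\mathcal K$, the functions $U(\eta,d,\cdot)=(1,\mu,d^{\mathsf T}wx)^{\mathsf T}$ have a uniformly nonsingular Gram matrix under $P$. The arm moments $P_{N,z}UU^{\mathsf T}$ and $P_{N,z}Uy(z)$, and their derivatives in $(\vartheta,d)$, converge in probability to their values under $P$, uniformly on compact sets.

Let $\hat\gamma_z$ be the coefficient of $\hat U$ in arm $z$. It follows that $q\hat\gamma_1+p\hat\gamma_0=\gamma(\Delta_N)+o_p(1)$, where $\gamma(d)$ is the coefficient of the $P$-projection of $y^*$ on $U(\eta,d,\cdot)$. That projection has residual $e-F(d)$. By (1),
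$$a_N(\hat\tau_{cal}-\bar\tau)=\mathbb G_Ny^*-\{\gamma(\Delta_N)+o_p(1)\}^{\mathsf T}\mathbb G_N\hat U.$$
By (7) and continuous mapping, this converges to $G$ evaluated at $e-F(\Delta)$, which is $T$.

If $y(0)=y(1)$ under $P$, both arms have mean squared residual $\|e-F(\Delta_N)\|^2+o_p(1)$. The same expansion then holds for $a_N^2\hat V_{cal}$, which gives the limit $W$.

*The leave-one-out estimator.* Let $\Gamma_N(\vartheta,d,x)$ be the value of $qf_1+pf_0$ at $x$ when both arms are regressed on $U(\vartheta,d,\cdot)$. With probability tending to one, its first and second derivatives in $(\vartheta,d)$ are bounded on a neighborhood of $\{\eta\}\times\mathcal K$. Also $\nabla_d\Gamma_N(\hat\eta,\Delta_N,x)=\nabla F(\Delta_N)(x)+o_p(1)$, uniformly in $x$.

Put $\omega_i=(Z_i-p)/(pq)^{1/2}$, so that $\mathbb G_Nf=N^{-1/2}\sum_i\omega_if_i$. Deleting unit $i$ changes $\hat\eta$ by $O_p(N^{-1})$, and changes the arm moments at fixed $(\vartheta,d)$ by $O(N^{-1})$. By Lemma A.1(ii), it changes $\Delta_N$ by $-N^{-1/2}\omega_i\{s_i(Z_i)+o_p(1)\}$. The combined prediction for unit $i$ thus changes by
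$$-N^{-1/2}\omega_i\,s_i(Z_i)^{\mathsf T}\nabla F(\Delta_N)(x_i)+o_p(N^{-1/2}),$$
uniformly in $i$. By (1),
$$a_N(\hat\tau_{loo}-\hat\tau_{cal})=N^{-1}\sum_i\omega_i^2\,s_i(Z_i)^{\mathsf T}\nabla F(\Delta_N)(x_i)+o_p(1).$$
The entries of $\nabla F(d)$ are linear combinations of the entries of $v$, with coefficients continuous on $\mathcal K$. Furthermore
$$N^{-1}\sum_i\omega_i^2\,v(x_i)s_i(Z_i)^{\mathsf T}=qP_{N,1}\{vs(1)^{\mathsf T}\}+pP_{N,0}\{vs(0)^{\mathsf T}\}\to P(vs^{\mathsf T})$$
in probability. So $a_N(\hat\tau_{loo}-\hat\tau_{cal})=B(\Delta_N)+o_p(1)$. ∎

### Proof of Theorem 2

*Upper bounds.* The function $e-F(\Delta)$ lies in the span of $e$ and the coordinates of $v$. This is a fixed space of mean-zero functions, of dimension at most $k+2$. Cauchy–Schwarz in an orthonormal basis gives $T^2\le\|e-F(\Delta)\|^2\,Q$, where $Q$ is chi-squared with at most $k+2$ degrees of freedom. Both upper bounds follow, since $\|e-F(\Delta)\|^2\le\|e\|^2\le\mathrm{var}_P(y)$.

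*Families for the lower bounds.* We construct continuous families of three-stratum populations along which
$$\mathrm{sd}(\zeta_1)\to\infty\quad\text{and}\quad\liminf\|e\|^2/\mathrm{var}_P(y)>0.\tag{8}$$
Neither quantity depends on $k$.

For a general $m$, fix $t_1$. The function $t\mapsto m'(t)(t-t_1)/\{m(t)-m(t_1)\}$ tends to one at $t_1$. If it were constant it would equal one, and $m$ would be affine. So we can choose $t_2,t_3$ at which it differs, which means that $u$ and $u'$ are not parallel. For a small fixed $\kappa_0>0$, take
$$\pi=(1-2\epsilon,\epsilon,\epsilon),\qquad\kappa=\kappa_0\epsilon,$$
and define the outcomes by (4).

As $\epsilon\to0$, we have $r_1\to0$, while $r_2,r_3$ and $\angle(u,u')$ stay fixed. On strata 2 and 3, $y-y_1\to u'+r$. There $r$ is nonzero and orthogonal to $t-t_1$, whereas $u'$ is not orthogonal to it. So $u'+r$ is not parallel to $u'$, and (5) gives (8).

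For logistic or Poisson regression with binary outcomes, take
$$y=(0,1,0),\qquad t=(-L,-2,-1),\qquad \pi\propto\Big(\frac1{m(-L)},\ \frac{L-1}{1-m(-2)},\ \frac{L-2}{m(-1)}\Big).$$
This satisfies (4). As $L\to\infty$, we have $\pi_1\to1$ and $|r_1|\le e^{-L}$. The residuals $r_2,r_3$ are fixed, and $\pi_2/\pi_3$ has a positive finite limit. On strata 2 and 3,
$$u=\big(m'(-2)(L-2),\ m'(-1)(L-1)\big),\quad u'=\big(m(-2),m(-1)\big)+O(e^{-L}),\quad y-y_1=(1,0).$$
So $\angle(y-y_1,u')$ has a positive limit. For logistic regression $\angle(u,u')$ also has a positive limit, because $m'/m=1-m$ is strictly monotone. For Poisson regression it is of exact order $1/L$. In both cases (5) gives (8).

*Conclusion.* For fixed $k$, (3) and (8) show that $W^2\rightsquigarrow\chi^2_{k-1}$ along the family. This is the first lower bound.

For the second, note that $T$ is an odd function of $G$ when $\delta=0$, so $\mathrm{var}(T)=ET^2$. For large $k$, continuity lets us choose the member of the family with $\mathrm{var}(\zeta_1)=k$. By (3), $T/(k^{1/2}\|e\|)\rightsquigarrow X/(1+X^2)$ as $k\to\infty$, with $X$ standard normal. Fatou's lemma and (8) give $\mathrm{var}(T)\ge c_mk\,\mathrm{var}_P(y)$ for all large $k$. Decreasing $c_m$ covers the remaining values of $k$. ∎

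### Proof of Theorem 3

*Nondegeneracy.* Write $x=(1,t)^{\mathsf T}$ and $l=\theta^{\mathsf T}x$. After division by $w$, the functions $1,\mu,w,wt$ span the same space as $1,l,\exp(l),\exp(-l)$. By Rolle's theorem, a nontrivial combination of these has at most three zeros. So $1,\mu,w,wt$ form a Chebyshev system, and $\Sigma$ is nonsingular. Binary outcomes have $r\ne0$, so $\Delta$ has a positive continuous density on $\mathbb R^2$. Theorem 1 therefore applies. If $c=0$, then $F=0$ and the limit is $G(e)$.

*Infinite variance.* Suppose $c\neq0$, and let $C=P(vs^{\mathsf T})$. The residual $r$ is a linear combination of the coordinates of $s$, and $P(vr)=c$. Hence $C\ne0$.

We have $B(d)=\varphi(d)\,\mathrm{tr}\,C+d^{\mathsf T}C\nabla\varphi(d)$. This is unchanged by the substitution $(d,s,v)\mapsto(Md,Ms,M^{-\mathsf T}v)$ for invertible $M$. We may thus assume $\Sigma=I$ and $c=(c_1,0)^{\mathsf T}$. Then
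$$|d|^4B(d)/c_1=C_{22}d_1^3-(2C_{12}+C_{21})d_1^2d_2+(2C_{11}-C_{22})d_1d_2^2+C_{21}d_2^3 .$$
This polynomial vanishes identically only if $C=0$. So $B$ is nonzero, continuous away from the origin, and homogeneous of degree $-1$. Polar coordinates give $EB(\Delta)^2=\infty$.

As $ET^2<\infty$ by the upper-bound argument for Theorem 2, the limit $T+B(\Delta)$ has infinite variance. Fatou's lemma gives $a_N^2E\hat\tau_{loo}^2\to\infty$, while $a_N^2E\hat\tau_{unadj}^2\to\mathrm{var}_P(y)$.

*When $c\ne0$.* Let $\psi=E_P(e\mid t)$. Then $c=0$ if and only if $\psi$ is orthogonal to $1,\mu,w,wt$. Also $\psi=0$ if and only if $E_P(r\mid t)$ is a multiple of $\mu-P\mu$. Since $P(rt)=0$ and $\mathrm{cov}_P(\mu,t)\ne0$, that happens exactly when the model is correct. On four points, $1,\mu,w,wt$ span all functions, which proves the four-point claim.

In the uniform example the limiting slope is nonzero, since the event probability is strictly monotone. The model is misspecified, because agreement on an interval would extend analytically to $\mathbb R$, where the true curve has the limit $0.4$ at $-\infty$. So
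$$\psi(t)=0.4/(1+e^{2t-3})-\alpha-\beta\mu(t)$$
is nonzero with mean zero, for some constants $\alpha,\beta$.

Any zero of $\psi'$ solves $\cosh(t-3/2)=K\cosh(l/2)$ for a fixed $K>0$. This is not an identity, because $\psi$ is not constant. By Descartes' rule for exponential sums it has at most two solutions. So $\psi$ has at most three zeros. A nonzero continuous function orthogonal to a four-dimensional Chebyshev system on an interval changes sign at least four times. Hence $c\neq0$. ∎

### Proof of Theorem 4

Take $x_i=i$. Let $y_i,\phi_{0,i},\phi_{1,i},\dots$ be the successive binary digits of $i$, recoded as $\pm1$, and impose the sharp null. Under $P_N$, any finite number of these arrays converge to independent fair signs.

For $1\le j\le M$, consider the deterministic predictions
$$\mu_0=\phi_0,\qquad\mu_1=\phi_0+(y+\phi_j)/M.$$
Let $\tilde\tau_{j,M}$ be the resulting statistic. The limiting covariance matrix of the predictions is nonsingular. In both arms, the coefficients on $(1,\phi_0,y+\phi_j)$ converge to $(0,0,1/2)$. By hypothesis and (1), for each fixed $M$,
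$$\max_{j\le M}\big|a_N\tilde\tau_{j,M}-\tfrac12\mathbb G_N(y-\phi_j)\big|=o_p(1).$$
This remains true for some $M=M_N\to\infty$ that grows slowly enough.

Let the learner return the pair whose index $\hat\jmath\le M_N$ maximizes $\mathbb G_N\phi_j$. Take $\dot\mu_0=\dot\mu_1=\phi_0$. Then $\|\hat\mu_1-\dot\mu_1\|_N\le2/M_N$, and
$$|\mathbb G_N(\hat\mu_1-\dot\mu_1)|\le M_N^{-1}\Big[|\mathbb G_Ny|+\Big\{\sum_{j\le M_N}(\mathbb G_N\phi_j)^2\Big\}^{1/2}\Big]=O_p(M_N^{-1/2}).$$
So Assumptions 1 and 2 hold.

For each fixed $M$, $\mathbb G_N\phi_{\hat\jmath}$ is eventually at least the maximum of $M$ asymptotically independent standard normal variables. Thus $\mathbb G_N\phi_{\hat\jmath}\to\infty$ and $a_N\tilde\tau\to-\infty$ in probability. ∎

### Proof of Theorem 5 and Corollary 1

Let $L$ be $\hat L$ with $\mathrm{var}_{N,z}$ replaced by $\mathrm{var}_N$ and $\hat\Phi$ by $\dot\Phi$. Expanding the squares gives
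$$L(b)=\mathrm{var}_N(y^*-b^{\mathsf T}\dot\Phi)+pq\,\mathrm{var}_N\{y(1)-y(0)\}.$$
Write $[b]=\mathrm{sd}_N(b^{\mathsf T}\dot\Phi)$. After centering, $\dot b^{\mathsf T}\dot\Phi$ is the projection of $y^*$ on a convex set containing zero. Hence $[\dot b]\le\mathrm{sd}_N(y^*)\le C_0$ for a constant $C_0$, and
$$L(b)\ge L(\dot b)+[b-\dot b]^2\quad\text{for }|b|\le K_N.\tag{9}$$

*Uniform convergence.* Let $\mathcal A=\{b:|b|\le K_N,\ [b]\le C_0+1\}$, a compact set with nonempty interior. Choose $b_1,\dots,b_\ell\in\mathcal A$ with the largest absolute determinant. By Cramer's rule, every $b\in\mathcal A$ is a combination of them with coefficients in $[-1,1]$.

The arrays $1$, $y(0)$, $y(1)$ and $b_j^{\mathsf T}(\dot\Phi-P_N\dot\Phi)$ have bounded mean squares and maxima $o(N^{1/2})$. For any two of them, $f$ and $g$,
$$\mathrm{var}\{P_{N,z}(fg)\}=O\big(N^{-1}\max_if_i^2\,P_Ng^2\big)=o(1).$$
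So the arm variances of $y(z)-b^{\mathsf T}\dot\Phi$ approach the population variances uniformly on $\mathcal A$. Replacing $\dot\Phi$ by $\hat\Phi$ changes each arm standard deviation by at most $(N/n_z)^{1/2}K_N\|\hat\Phi-\dot\Phi\|_N=o_p(1)$. Thus $\sup_{\mathcal A}|\hat L-L|=o_p(1)$.

*Consistency of the fit.* Suppose $[\hat b-\dot b]>\epsilon$ for some $\epsilon\in(0,1)$. The segment from $\dot b$ to $\hat b$ then contains a point $b\in\mathcal A$ with $[b-\dot b]=\epsilon$. Convexity gives $\hat L(b)\le\hat L(\dot b)$, while (9) gives $L(b)\ge L(\dot b)+\epsilon^2$. The probability of this tends to zero. So $[\hat b-\dot b]=o_p(1)$ and $\hat L(\hat b)=L(\dot b)+o_p(1)$, which is the claim for $\hat V_{bd}$.

*Expansion.* By (1),
$$a_N(\hat\tau_{bd}-\bar\tau)=\mathbb G_N(y^*-\dot b^{\mathsf T}\dot\Phi)-(\hat b-\dot b)^{\mathsf T}\mathbb G_N\dot\Phi-\hat b^{\mathsf T}\mathbb G_N(\hat\Phi-\dot\Phi).$$
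The last term is $o_p(1)$ by assumption. Expanding in an orthonormal basis of the centered span of $\dot\Phi$ shows that the middle term is $[\hat b-\dot b]\,O_p(1)$. The array in the first term is deterministic, with maximum $o(N^{1/2})$ and variance $\sigma_N^2$. The central limit theorem completes the proof of Theorem 5.

For Corollary 1, bounded fourth moments give $\max_i|\dot\Phi_i|=O(N^{1/4})$, so the theorem applies. Assumption 2 makes $\sigma_N^2$ converge. The ball contains $b=0$ and $b=(p,q)^{\mathsf T}$. By (1) and Assumption 1, these give the limiting variances of $\hat\tau_{unadj}$ and $\hat\tau_{gOB}$. ∎

### Proof of Theorem 6

(a) By Lemma A.1(iii), both errors in Theorem 5 are $O_p(N^{-1/2})$, and $\dot\Phi$ is bounded. So $K_N=o(N^{1/2})$ suffices. In the nonsingular case the unconstrained minimizer of $L$ converges, so it equals $\dot b$ for large $N$. The arm coefficients of $\hat\tau_{cal}$ also converge, and their $(q,p)$-weighted sum has the same limit as $\dot b$. By (1), both estimators have the expansion in Theorem 5.

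(b) Pass to a subsequence with $K_N\ge\epsilon a_N$ for some $\epsilon>0$, and use the population of Section 6. The unconstrained minimizer of $\hat L$ is a weighted least squares fit on $\hat U$ with a separate intercept for each arm. The argument for Theorem 1 applies to it unchanged. Its Wald statistic converges to $W$. Jointly, its coefficient on $(\hat\mu_0,\hat\mu_1)$, divided by $a_N$, converges to $\varphi(\Delta)(-1,1)$.

Whenever this minimizer lies in the ball, it is $\hat b$. The lower limit of the rejection probability is therefore at least
$$\mathrm{pr}(|W|>1.96)-\mathrm{pr}\{2^{1/2}|\varphi(\Delta)|\ge\epsilon\}.$$
As $k\to\infty$, the first term tends to a limit above $0.64$. The second tends to zero, since $|\varphi(\Delta)|\le\|e\|\,|\zeta_1|/(|r_1|\chi^2)$ by (6). A large fixed $k$ proves the claim.

(c) Theorem 5 applies as in (a). Since $K_N\to\infty$, every fixed $b$ is eventually feasible. So $\limsup\sigma_N^2$ is at most the residual variance of $y^*$ on the limiting features under $P$. In the nonsingular case, this is at most $\lim\sigma^2_{cal,N}$.

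If $\theta_0=\theta_1$, that residual variance equals $\min_b\|e-b^{\mathsf T}v\|^2$. The span of $(1,\dot\mu_0,\dot\mu_1)$ is contained in the span of $U(\dot\eta,d_N,\cdot)$ for some unit vector $d_N$. Along any subsequence with $d_N\to d$, the limiting Gram matrix is nonsingular, because $d^{\mathsf T}\Sigma d>0$. Along that subsequence,
$$\liminf\sigma^2_{cal,N}\ge\|e-F(d)\|^2\ge\min_b\|e-b^{\mathsf T}v\|^2 .$$
Compactness of the unit sphere completes the proof. ∎
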